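# The Projection Complexity of the Wasserstein Distance: Sharp Bounds for Lipschitz Features in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

*The max-sliced GAN compares two distributions by optimal transport along one learned feature. For the Wasserstein-1 distance a single 1-Lipschitz feature is lossless, by Kantorovich-Rubinstein duality, but for the Wasserstein-2 distance it can miss almost everything. We determine how many features are needed. Fix $1<p<\infty$. For any two distributions with finite $p$-th moments on a complete separable metric space, we construct $O_p(\epsilon^{-1/2}\log(1/\epsilon))$ scalar 1-Lipschitz features, depending on the pair, which retain a $1-\epsilon$ fraction of the Wasserstein-$p$ distance when feature vectors are compared in the maximum norm. This number depends on neither the dimension nor the size of the data. We show that it is optimal in the worst case, including the logarithm, already for Euclidean point clouds. Over general metric spaces, no other norm on the features can save more than the logarithm. The Euclidean norm is much worse: for a pair of two-component Gaussian mixtures in even dimension $d$, it needs $\Omega(d)$ features to retain 96% of the Wasserstein-2 distance.*

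## 1. Introduction

Many generative adversarial nets (GANs) compare real and generated data by mapping both to a space of small dimension. The Wasserstein GAN [1] uses one 1-Lipschitz function, and Kantorovich-Rubinstein duality guarantees that the best such function recovers the Wasserstein-1 distance exactly. The max-sliced GAN of Deshpande *et al.* [5] learns a feature map and a direction, and computes the Wasserstein-2 distance between the resulting scalars. Its motivation is 'projection complexity': one well-chosen projection should replace thousands of random ones.

This raises a basic question. How many learned projections does it take to see the Wasserstein-$p$ distance when $p>1$? For linear projections the answer grows with the dimension. Embedding the supports of the distributions gives answers that grow with the number of data points. Duality does not directly help, since the optimal potentials for $p>1$ are not 1-Lipschitz.

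In this work we show that the answer depends only on $p$ and on the desired accuracy, and we find its order. We use $k$ Lipschitz features and move the maximum over features *inside* the transport cost, so that each pair of points is charged according to the feature that separates it best. For $k\ge2$, the worst-case relative error of the best $k$ features turns out to be of order $(\log k/k)^2$. This is an approximate Kantorovich-Rubinstein theorem for every order $p$, with a sharp rate.

Our contributions, for fixed $1<p<\infty$ and features chosen for the given pair of distributions, are as follows:

- We prove in Sec. 3.2 that $O_p(\epsilon^{-1/2}\log(1/\epsilon))$ features in the maximum norm give relative error $\epsilon$, for all distributions with finite $p$-th moments on complete separable metric spaces.
- We prove a matching lower bound, using Euclidean point clouds.
- We show in Sec. 3.3 that on certain finite metric spaces every norm requires $\Omega_p(\epsilon^{-1/2})$ features.
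- We show that for $p=2$ and $\epsilon\le0.04$ the Euclidean norm admits no dimension-free bound, even for Gaussian mixtures.

## 2. Background

Let $X$ be a complete separable metric space, and write $|xy|$ for the distance between $x$ and $y$. Let $\mathcal P_p(X)$ be the set of distributions on $X$ with finite $p$-th moment. The Wasserstein-$p$ distance is

$$W_p(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\big(\mathbb E_{(x,y)\sim\gamma}|xy|^p\big)^{1/p},\tag{1}$$

where $\Pi(\mu,\nu)$ is the set of couplings [17]. We write $h_\#\mu$ for the image of $\mu$ under a map $h$. Throughout, $1<p<\infty$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $p$ and may change from line to line.

The max-sliced distance [5] maximizes $W_p(h_\#\mu,h_\#\nu)$ over unit linear functionals $h$ on $\mathbb R^d$. On a ball it controls $W_p$ only through a Hölder inequality whose exponent tends to zero with $d$. The sharp exponents are due to Bobkov and Götze [3], Niles-Weed and Shkrob [14], and Zighem [18]. Paty and Cuturi [15] study $k$-dimensional linear projections, and a convex relaxation that is within a factor $\sqrt{d/k}$ of $W_2$.

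The GAN objective in [5, Eq. (16)] also maximizes over a nonlinear feature map. Fulop and Danos [7] proposed to approximate $W_p$ by maximizing over 1-Lipschitz maps into a low-dimensional space. They note that this gives a lower estimate of $W_p$, with no general reverse inequality available. The scalar case is the observable Wasserstein distance of dos Santos *et al.* [6]. Images of a measure under 1-Lipschitz maps into $\ell_\infty^k=(\mathbb R^k,\|\cdot\|_\infty)$ are also a basic tool in Gromov's theory of metric measure spaces [9].

Reverse inequalities can be obtained by embedding the whole support. For $n$ points, $n$ distance functions give an isometric embedding into $\ell_\infty^n$. For $n$ Euclidean points, $O(\epsilon^{-2}\log n)$ Euclidean coordinates give distortion $1+\epsilon$ [11]. Near-isometric embeddings of dimension independent of $n$ are known after the metric is raised to a power less than one. They are due to Kahane [12] for the square root of the line, and to Har-Peled and Mendel [10] and Gottlieb and Krauthgamer [8] for doubling spaces, where the dimension grows with the doubling constant. Our result leaves the metric unchanged and assumes no doubling condition. From this line of work we borrow Assouad's device [2] of adding widely separated scales in one coordinate.

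## 3. Analysis and $k$-Feature Distance

We first define the distance and explain why one feature is not enough. We then state the sharp bounds, and examine the role of the norm.

**Definition 1** *For $\mu,\nu\in\mathcal P_p(X)$, the $k$-feature Wasserstein distance is*

$$W_{p,k}(\mu,\nu)=\sup_{h_1,\dots,h_k}\ \inf_{\gamma\in\Pi(\mu,\nu)}\Big(\mathbb E_{(x,y)\sim\gamma}\max_{j\le k}|h_j(x)-h_j(y)|^p\Big)^{1/p},\tag{2}$$

*where the supremum is over 1-Lipschitz functions $h_j:X\to\mathbb R$.*

Couplings of image measures lift to couplings of the original measures. Hence Eq. (2) is the supremum of $W_p(h_\#\mu,h_\#\nu)$ over 1-Lipschitz maps $h:X\to\ell_\infty^k$. In particular, $W_{p,k}$ satisfies the triangle inequality and $W_1\le W_{p,k}\le W_p$. The distance $W_{2,1}$ is the max-sliced GAN objective when its feature map ranges over all 1-Lipschitz maps.

### 3.1. Limits of a single feature

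Consider

$$X_n=\{0,\dots,n\},\qquad |ab|=|a-b|^{1/p},\qquad \mu_n=\frac1n\sum_{a=0}^{n-1}\delta_a,\qquad \nu_n=\frac1n\sum_{a=1}^{n}\delta_a.\tag{3}$$

By Schoenberg's theorem, powers in $(0,1]$ of a Euclidean metric embed isometrically in Hilbert space [16], so $X_n$ is a Euclidean point cloud. For $p=2$, the point $a$ can be taken to be the binary image whose first $a$ pixels out of $n$ are lit.

Every coupling has $\mathbb E|a-b|\ge\mathbb E(b-a)=1$, and the shift attains this. Thus $W_p(\mu_n,\nu_n)=1$.

Now let $h$ be a scalar 1-Lipschitz feature. Since $|h(a+1)-h(a)|\le1$, the sorted values of $h$ between $h(0)$ and $h(n)$ have gaps of size at most 1. The gaps add up to at most $n^{1/p}$. Passing mass $1/n$ across each gap gives

$$W_{p,1}(\mu_n,\nu_n)^p\le n^{1/p-1}\longrightarrow0 .$$

Sorting many features separately and taking the largest of their distances cannot do better. The features must share one coupling, as in Eq. (2).

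They must also be nonlinear. Between $\delta_0$ and $\mathcal N(0,I_d)$ we have $W_2=\sqrt d$, whereas $k$ unit linear features in Eq. (2) give only $O(\sqrt{\log 2k})$.

### 3.2. Projection complexity of the Wasserstein distance

**Definition 2** *The projection complexity $K_p(\epsilon)$ is the least $k$ such that $W_{p,k}(\mu,\nu)\ge(1-\epsilon)W_p(\mu,\nu)$ for every complete separable $X$ and all $\mu,\nu\in\mathcal P_p(X)$.*

It is not evident that this number is finite. Our main result is the following.

**Claim 1** *For $1<p<\infty$ and $0<\epsilon\le1/2$,*

$$K_p(\epsilon)\le C\,\epsilon^{-1/2}\log(1/\epsilon).$$

**Proof.** See Sec. S1 of the supplementary material. ■

The proof turns optimal dual potentials $\varphi,\psi$ into features. We must separate $x$ from $y$ by nearly $(\psi(y)-\varphi(x))^{1/p}$. The cusp $t\mapsto\frac12\operatorname{sign}(t)|2t|^{1/p}$ achieves this exactly when it is centered midway between $\varphi(x)$ and $\psi(y)$. An error in the center causes only a quadratic loss, so $O(\epsilon^{-1/2})$ centers suffice per period and scale. The main work is to let one Lipschitz feature serve infinitely many periods and scales at once.

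Both factors in Claim 1 are necessary.

**Claim 2** *For $1<p<\infty$ and $0<\epsilon\le1/2$ there is an $n$ such that the point clouds in Eq. (3) satisfy $W_{p,k}\ge(1-\epsilon)W_p$ only if $k\ge c\,\epsilon^{-1/2}\log(1/\epsilon)$.*

**Proof.** See Sec. S2. ■

Equivalently, Claims 1 and 2 say that for all $k\ge2$,

$$c\Big(\frac{\log k}{k}\Big)^2\ \le\ \sup_{X,\ \mu\ne\nu}\Big(1-\frac{W_{p,k}(\mu,\nu)}{W_p(\mu,\nu)}\Big)\ \le\ C\Big(\frac{\log k}{k}\Big)^2.\tag{4}$$

### 3.3. Other norms on the feature space

One might hope to do better by learning the norm together with the features. In the worst case this saves at most the logarithm.

**Claim 3** *For $1<p<\infty$ and $k\ge1$ there are a finite metric space $X$ and distributions $\mu\ne\nu$ on it such that, for every $k$-dimensional normed space $E$ and every 1-Lipschitz map $h:X\to E$,*

$$W_p(h_\#\mu,h_\#\nu)\le(1-c/k^2)\,W_p(\mu,\nu).$$

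**Proof.** See Sec. S3. ■

For Euclidean data the most natural choice is the Euclidean norm on the features, as in [7]. With this choice, no analogue of Claim 1 holds.

**Claim 4** *There is an absolute constant $c>0$ with the following property. For every even $d$ there are $\mu\ne\nu$ on $\mathbb R^d$, each an equal mixture of two centered Gaussians with singular covariances, such that every 1-Lipschitz map $h:\mathbb R^d\to(\mathbb R^k,\|\cdot\|_2)$ with $1\le k\le cd$ satisfies*

$$W_2(h_\#\mu,h_\#\nu)<0.96\,W_2(\mu,\nu).$$

**Proof.** See Sec. S4. ■

### 3.4. $k$-feature GAN

Let $\mathbb P_{\rm data}\in\mathcal P_p(X)$, and let $\mathcal G\subset\mathcal P_p(X)$ be any family of generator distributions. Suppose that $k\ge K_p(\epsilon)$ and that $\mathbb P^*$ minimizes $W_{p,k}(\cdot,\mathbb P_{\rm data})$ over $\mathcal G$. Since $(1-\epsilon)W_p\le W_{p,k}\le W_p$, we obtain

$$W_p(\mathbb P^*,\mathbb P_{\rm data})\le\frac1{1-\epsilon}\inf_{\mathbb P\in\mathcal G}W_p(\mathbb P,\mathbb P_{\rm data}).\tag{5}$$

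The output width of an ideal discriminator can therefore be fixed from $p$ and $\epsilon$ alone.

This is a statement about what the discriminator can express. Our features are built from optimal potentials, and we do not bound the cost of learning them. Moreover, since $W_{p,k}$ is close to $W_p$, the unrestricted supremum in Eq. (2) inherits the slow empirical convergence of $W_p$.

## 4. Conclusion

For every $1<p<\infty$, we showed that $\Theta_p(\epsilon^{-1/2}\log(1/\epsilon))$ Lipschitz features in the maximum norm are sufficient, and in the worst case necessary, to recover a given Wasserstein-$p$ distance to relative error $\epsilon$. Over general metric spaces no norm does better by more than a logarithm, while the Euclidean norm can require a number of features linear in the dimension. We leave open whether some other norm removes the logarithm.

# Supplementary Material

## S1. Proof of Claim 1

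Finitely supported distributions are dense in $(\mathcal P_p(X),W_p)$ [17, Theorem 6.18], and $W_{p,k}$ is continuous with respect to $W_p$. A real 1-Lipschitz function $f$ on a finite subset extends to $X$ by $z\mapsto\min_w(f(w)+|zw|)$. We may therefore assume that **$X$ is finite**.

Let $\Gamma$ be the support of an optimal coupling. Linear programming duality gives $\varphi,\psi:X\to\mathbb R$ with

$$\Delta(x,y):=\psi(y)-\varphi(x)\le|xy|^p\quad\text{for all }x,y\in X,\tag{6}$$

and equality on $\Gamma$. Define

$$r(z)=\min_{(x,y)\in\Gamma}\max\{|zx|,|zy|\},$$

and let $(z^-,z^+)\in\Gamma$ attain the minimum. Note that $\varphi(z^-)\le\psi(z^+)$. The function $r$ is 1-Lipschitz, and $r(x),r(y)\le|xy|$ for $(x,y)\in\Gamma$. Consequently,

$$\mathbb E_\mu r^p\le W_p^p(\mu,\nu),\qquad \mathbb E_\nu r^p\le W_p^p(\mu,\nu).\tag{7}$$

We prove the following pointwise statement.

**Proposition S1.1** *There is $C_0\ge1$, depending only on $p$, such that for $0<\epsilon\le1/(2C_0)$ there is a 1-Lipschitz map $h:X\to\ell_\infty^k$, with $k\le C\epsilon^{-1/2}\log(1/\epsilon)$, satisfying*

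$$\|h(x)-h(y)\|_\infty^p\ge(1-C_0\epsilon)\Delta(x,y)-C_0\epsilon\big(r(x)^p+r(y)^p\big)\quad\text{for all }x,y\in X.\tag{8}$$

Under every coupling of $\mu$ and $\nu$, the mean of $\Delta$ is $W_p^p(\mu,\nu)$. Integrating Eq. (8) and using Eq. (7) gives $W_{p,k}^p\ge(1-3C_0\epsilon)W_p^p$. Replacing $\epsilon$ by $\epsilon/(3C_0)$ proves Claim 1. The next three subsections prove the proposition.

### S1.1. A regularized potential

We use the standard inf-convolution $u(z)=\min_x\big(\varphi(x)+2^p|xz|^p\big)$.

**Lemma S1.1** *With $A=p\,2^p4^{p-1}$, for all $z,w\in X$,*

$$|u(z)-\varphi(z^-)|\le(2r(z))^p,\qquad |u(z)-\psi(z^+)|\le(2r(z))^p,\tag{9}$$

$$|u(z)-u(w)|\le A\,|zw|\,(r(z)+|zw|)^{p-1}.\tag{10}$$

**Proof:** Write $\rho=r(z)$. Taking $x=z^-$ gives $u(z)\le\varphi(z^-)+2^p\rho^p$. Let $x$ be a minimizer and $t=|xz|$. By Eq. (6),

$$u(z)\ge\psi(z^+)-(t+\rho)^p+2^pt^p\ge\psi(z^+)-2^{p-1}\rho^p+2^{p-1}t^p.$$

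Since $\varphi(z^-)\le\psi(z^+)$, these bounds give Eq. (9), and also $t^p\le3\rho^p$. Using the same $x$ in the definition of $u(w)$,

$$u(w)-u(z)\le p\,2^p|zw|(3\rho+|zw|)^{p-1}.$$

Exchanging $z$ and $w$, and using $r(w)\le\rho+|zw|$, completes the proof of Eq. (10). ■

### S1.2. Features at one scale

Put $M=2^{p+2}$. For $s>0$, call $x$ *low at scale $s$*, and $y$ *high at scale $s$*, if respectively

$$\varphi(x)-\varphi(w)\le M(s+|xw|)^p,\qquad \psi(w)-\psi(y)\le M(s+|yw|)^p\qquad\text{for all }w\in X.$$

Only pairs consisting of a low point and a high point need to be separated directly. Sec. S1.3 handles the others by induction.

Fix $0<\epsilon\le1/2$, and let $\eta>0$ be the largest number satisfying

$$6\sqrt\eta\le\epsilon,\qquad A\epsilon^{-p}(2\sqrt\eta)^{p-1}\le\epsilon.\tag{11}$$

Since $p>1$, we have $\log(1/\eta)=O(\log(1/\epsilon))$.

**Lemma S1.2** *There is a set $\Lambda$ of size $O(\epsilon^{-1/2})$ such that for each $s>0$ there are 1-Lipschitz functions $f_{s,\lambda}:X\to[-2s,2s]$, $\lambda\in\Lambda$, with the following properties.*

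*(a) If $r(z)\ge4s/\epsilon$, then $f_{s,\lambda}(z)=0$.*

*(b) If $r(z),r(w)\le\eta s$, then $|f_{s,\lambda}(z)-f_{s,\lambda}(w)|\le\epsilon^{-p}s^{1-p}|u(z)-u(w)|$.*

*(c) If $x$ is low and $y$ is high at scale $s$, if $s^p\le\Delta(x,y)<2s^p$, and if $r(x),r(y)\le2s/\epsilon$, then for some $\lambda$,*

$$f_{s,\lambda}(y)-f_{s,\lambda}(x)\ge\Delta(x,y)^{1/p}-C\epsilon s\big(1+r(x)^p/s^p\big).$$

**Proof:** Dividing distances by $s$ and potentials by $s^p$, we may assume $s=1$.

**Step 1: the profile.** The cusp $\frac12\operatorname{sign}(t)|2t|^{1/p}$ is $1/p$-Hölder with constant 1. This follows from concavity of $t^{1/p}$ for arguments of opposite signs, and from subadditivity otherwise. Its truncation

$$g_0(t)=\operatorname{sign}(t)\min\big\{2,\ \big(\tfrac12|2t|^{1/p}-\epsilon\big)_+\big\}$$

has the same property. It is also nondecreasing and $\epsilon^{-p}$-Lipschitz.

Let $B=9^pM$. Let $T$ be the $4B$-periodic triangle wave with slopes $\pm1$ and $T(t)=t$ on $[-B,B]$. For a shift $\theta$, put $g(t)=g_0(T(t-\theta))$. Then

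$$|g|\le2,\qquad |g(t)-g(t')|\le\min\{|t-t'|^{1/p},\ \epsilon^{-p}|t-t'|\}.\tag{12}$$

Moreover, $g$ is nondecreasing within distance $B$ of each *center* $\theta+4Bj$, $j\in\mathbb Z$. We say that a number has *index* $j$ if it is within distance 2 of this center.

**Step 2: the parameters.** Let $\Lambda$ consist of the triples $(i,\beta,\theta)$ with

$$i\in\{0,\dots,I\},\qquad\beta\in\{0,1\},\qquad\theta\in\tau_i\mathbb Z\cap[0,4B),\qquad\text{where }\tau_i=\min\{1/4,\sqrt{2^i\epsilon}\}.$$

The integer $I=O(\log(1/\epsilon))$ is fixed in Step 4. Summing a geometric series gives $|\Lambda|=O(I+\epsilon^{-1/2})=O(\epsilon^{-1/2})$.

Fix such a triple. Call $j$ *active* if $\lfloor j/2^i\rfloor\equiv\beta\pmod2$. Define three sets:

- $Z=\{z:r(z)\le\eta\}$.
- $Q$ is the set of high points $y$ for which $\psi(y)$ has an active index.
- $P$ is the set of low points $x$ for which $\varphi(x)$ has an active index, and $\psi(y)$ has that same index for every $y\in Q$ with $|xy|\le4$.

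**Step 3: the feature.** We seek a 1-Lipschitz $f:X\to[-2,2]$ with

$$f=(1-\epsilon)\,g\circ u\ \text{ on }Z,\qquad f\le g\circ\varphi+3\epsilon\ \text{ on }P,\qquad f\ge g\circ\psi-3\epsilon\ \text{ on }Q.\tag{13}$$

Read each equality as an upper and a lower constraint. All upper values are at least $-2$, and all lower values are at most 2. It suffices to check that each lower value exceeds each upper value by at most the distance $D$ between their points. Indeed, we can then take $f$ to be the minimum of the constant 2 and the functions $w\mapsto a+|zw|$, over all upper constraints $f(z)\le a$. The check is trivial for $D>4$, so assume $D\le4$.

*Lower at $y\in Q$, upper at $x\in P$.* The numbers $\varphi(x)$ and $\psi(y)$ have the same index. If $\psi(y)\le\varphi(x)$, then $g(\psi(y))\le g(\varphi(x))$ by monotonicity. Otherwise $g(\psi(y))-g(\varphi(x))\le D$ by Eqs. (6) and (12).

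*Lower at $z\in Z$, upper at $x\in P$.* Since $x$ is low and $|xz^-|\le5$,

$$\varphi(x)-6^pM\le\varphi(z^-)\le\psi(z^+)\le\varphi(x)+(D+\eta)^p.$$

If $\psi(z^+)\le\varphi(x)$, both numbers are within $6^pM+2\le B$ of one center, and monotonicity applies. Otherwise Eq. (12) applies. In both cases $g(\psi(z^+))-g(\varphi(x))\le D+\eta$. By Eqs. (9) and (12), $|g(u(z))-g(\psi(z^+))|\le2\eta$. Hence

$$(1-\epsilon)g(u(z))-g(\varphi(x))\le D+3\eta+2\epsilon\le D+3\epsilon.$$

*Lower at $y\in Q$, upper at $z\in Z$.* Since $y$ is high,

$$\psi(y)-(D+\eta)^p\le\varphi(z^-)\le\psi(z^+)\le\psi(y)+6^pM.$$

The same argument gives $g(\psi(y))-g(\varphi(z^-))\le D+\eta$, and then $g(\psi(y))-(1-\epsilon)g(u(z))\le D+3\epsilon$.

*Both points $z,w$ in $Z$.* If $D\le\sqrt\eta$, Eqs. (10)–(12) give $|g(u(z))-g(u(w))|\le\epsilon D$. If $D>\sqrt\eta$, Eqs. (6) and (9) give $|u(z)-u(w)|\le(D+2\eta)^p+2(2\eta)^p$. Therefore

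$$|g(u(z))-g(u(w))|\le D+6\eta\le(1+\epsilon)D,$$

and the factor $1-\epsilon$ absorbs the excess.

Thus $f$ exists. Define $f_{1,\lambda}(z)$ by clipping $f(z)$ to the interval with endpoints $\pm(4-\epsilon r(z))_+$. This function is 1-Lipschitz, vanishes where $r\ge4/\epsilon$, and equals $f$ where $r\le2/\epsilon$. Properties (a) and (b) follow.

**Step 4: separating a given pair.** Let $x,y$ be as in (c). We must choose $\lambda$ so that no nearby high point excludes $x$ from $P$. We use the lowest binary digit in which two indices differ, a device of Cole and Vishkin [4].

Call an integer $q$ an *offset* if some high point $y'$ with $|xy'|\le4$ satisfies

$$|\varphi(x)-\psi(y')-4Bq|\le4.$$

This notion does not depend on $\lambda$. Any two high points within distance 4 of $x$ have $\psi$-values within $9^pM=B$ of each other. So there is at most one offset.

For such a point $y'$, use Eq. (6) for a lower bound, and compare with $(x^-,x^+)\in\Gamma$ for an upper bound:

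$$-4^p\le\varphi(x)-\psi(y')\le M(1+r(x))^p+M(5+r(x))^p.$$

If there is a nonzero offset $q$, let $2^i$ be the largest power of 2 dividing it. Otherwise let $i=0$. In either case,

$$2^i\le C(1+r(x)^p).\tag{14}$$

Since $r(x)\le2/\epsilon$, we can fix $I=O(\log(1/\epsilon))$, depending only on $p$ and $\epsilon$, so that $i\le I$.

Choose an allowed $\theta$ and an integer $j$ such that

$$t=\tfrac12(\varphi(x)+\psi(y))-\theta-4Bj$$

satisfies $|t|\le\tau_i$. Both $\varphi(x)$ and $\psi(y)$ then have index $j$. Choose $\beta$ to make $j$ active, so that $y\in Q$.

Suppose that some $y'\in Q$ with $|xy'|\le4$ had $\psi(y')$ of index $j'\ne j$. Then $j-j'$ would be the offset, which is an odd multiple of $2^i$. This would make $j'$ inactive, a contradiction. Hence $x\in P$.

Write $\Delta=\Delta(x,y)$, so that $\Delta\pm2t\in[\frac12,\frac52]$. Eq. (13) and Taylor's theorem give

$$f_{1,\lambda}(y)-f_{1,\lambda}(x)\ge\tfrac12(\Delta+2t)^{1/p}+\tfrac12(\Delta-2t)^{1/p}-8\epsilon\ge\Delta^{1/p}-C\tau_i^2-8\epsilon.$$

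Now $\tau_i^2\le2^i\epsilon$ and Eq. (14) prove (c). ■

### S1.3. Proof of Proposition S1.1

Use the scales $s_m=2^{m/p}$, $m\in\mathbb Z$. Choose an integer $J=O(\log(1/\epsilon))$ such that $R=2^{J/p}$ satisfies

$$R\ge\frac{12}{\epsilon\eta},\qquad R^{p-1}\ge\epsilon^{-2p-1}.$$

In particular, $R$ and $R^{p-1}$ are at least 2. Fix $o\in X$. For $0\le l<J$ and $\lambda\in\Lambda$, define

$$H_{l,\lambda}(z)=\sum_{m\equiv l\ (\mathrm{mod}\ J)}\big(f_{s_m,\lambda}(z)-f_{s_m,\lambda}(o)\big).$$

There are $J|\Lambda|=O(\epsilon^{-1/2}\log(1/\epsilon))$ such functions.

**Lipschitz bound.** Let $D=|zw|>0$ and $\rho=r(z)+D$. Split the scales occurring in $H_{l,\lambda}(z)-H_{l,\lambda}(w)$ into three ranges.

- For $s\ge\rho/\eta$, property (b) applies. By Eqs. (10) and (11), these scales contribute at most $2A\epsilon^{-p}\eta^{p-1}D\le2\epsilon D$ in total.
- For $s\le\epsilon\rho/12$, there are two cases. If $D\le\rho/3$, then $r(z),r(w)\ge\rho/3\ge4s/\epsilon$, and these terms vanish by (a). Otherwise each is at most $4s$, and their sum is at most $8\epsilon\rho/12\le2\epsilon D$.
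- At most one scale lies strictly between these ranges. It contributes at most $D$.

So the series converge absolutely, and $h=(H_{l,\lambda})_{l,\lambda}/(1+4\epsilon)$ is 1-Lipschitz in the maximum norm.

**Pairs of a low and a high point.** Let $x,y$ satisfy the hypotheses of (c) at a scale $s=s_m$, and write $\Delta=\Delta(x,y)$. Since $x$ is low,

$$\psi(x^+)-r(x)^p\le\varphi(x)\le\varphi(x^-)+M(s+r(x))^p.$$

By Eq. (9), $|u(x)-\varphi(x)|\le C(s/\epsilon)^p$. Symmetrically, $|u(y)-\psi(y)|\le C(s/\epsilon)^p$. Hence $|u(x)-u(y)|\le C(s/\epsilon)^p$.

Take $\lambda$ from (c) and $l\equiv m\pmod J$, and consider $H_{l,\lambda}(y)-H_{l,\lambda}(x)$. The scales below $s$ contribute at most $8s/R\le\epsilon s$ in absolute value. Property (b) applies at the scales above $s$, because $2s/\epsilon\le\eta Rs$. They contribute at most $C\epsilon^{-2p}R^{1-p}s\le C\epsilon s$. Thus, for some $C_1\ge1$ depending only on $p$,

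$$\|h(x)-h(y)\|_\infty\ge\Delta^{1/p}-C_1\epsilon s(1+r(x)^p/s^p).$$

By convexity of $t^p$ on $[0,\infty)$, and since $s^p\le\Delta<2s^p$,

$$\|h(x)-h(y)\|_\infty^p\ge\Delta-2pC_1\epsilon\,(\Delta+r(x)^p).$$

This proves Eq. (8) for such pairs, with $C_0=2pC_1$.

**All other pairs.** Assume $C_0\epsilon\le1/2$. Since $X$ is finite, we can prove Eq. (8) by induction in decreasing order of $\Delta(x,y)$.

We may assume that the right side of Eq. (8) is positive. Choose $s=s_m$ with $s^p\le\Delta(x,y)<2s^p$. Then

$$C_0\epsilon\big(r(x)^p+r(y)^p\big)<2s^p,\tag{15}$$

and in particular $r(x),r(y)\le2s/\epsilon$. If $x$ is low and $y$ is high at scale $s$, we are done.

Suppose $x$ is not low. Then some $w$, at distance $D$ from $x$, satisfies

$$\Delta(w,y)>\Delta(x,y)+M(s+D)^p.$$

By Eq. (15) and $r(w)\le r(x)+D$,

$$C_0\epsilon\big(r(w)^p+r(y)^p\big)\le2^ps^p+2^{p-1}D^p\le2^p(s+D)^p.$$

The induction hypothesis for $(w,y)$ now gives

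$$\|h(w)-h(y)\|_\infty^p\ge(M/2-2^p)(s+D)^p=2^p(s+D)^p.$$

Since $h$ is 1-Lipschitz,

$$\|h(x)-h(y)\|_\infty\ge2(s+D)-D\ge2s\ge\Delta(x,y)^{1/p},$$

which implies Eq. (8). If $y$ is not high, the same argument applies to a pair $(x,w)$. ■

## S2. Proof of Claim 2

Write $\alpha=1/p$. We show that for all sufficiently small $\epsilon$ there is an $n$ such that any 1-Lipschitz $h:X_n\to\ell_\infty^k$ with

$$W_p^p(h_\#\mu_n,h_\#\nu_n)\ge1-\epsilon\tag{16}$$

has $k\ge c\,\epsilon^{-1/2}\log(1/\epsilon)$. The claim follows on replacing $\epsilon$ by $2p\epsilon$, and decreasing $c$ to cover the remaining values of $\epsilon$.

Put

$$L=\lfloor\tfrac14\log_2(1/\epsilon)\rfloor,\qquad m_l=4^l\lceil1/\epsilon\rceil\quad(1\le l\le L),\qquad n=8m_L.$$

Then $m_l/m_{l'}\le\epsilon^{-1/2}$ and $\sqrt\epsilon\,m_l\ge1$ for all $l,l'$. For a 1-Lipschitz $f:X_n\to\mathbb R$, call a pair $a<b$ *tight* if

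$$f(b)-f(a)\ge(1-4\epsilon)(b-a)^\alpha.$$

Let $T_l(f)$ be the set of tight pairs with $m_l\le b-a<2m_l$. One feature has few tight pairs, even when all scales are counted together.

**Lemma S2.1** *Every 1-Lipschitz $f:X_n\to\mathbb R$ satisfies $\sum_{l=1}^L|T_l(f)|/m_l\le C\sqrt\epsilon\,n$.*

We first deduce the claim. Given a chain $0=a_0<\dots<a_q=n$, move mass $1/n$ from each $a_{i-1}$ to $a_i$, and leave all other mass in place. This is a coupling of $\mu_n$ and $\nu_n$. By Eq. (16), the nonnegative deficits

$$(a_i-a_{i-1})-\|h(a_i)-h(a_{i-1})\|_\infty^p$$

sum to at most $\epsilon n$.

Fix $m\le n/4$. Apply this to each residue class modulo $m$, with $0$ and $n$ added, and sum over the classes:

$$\sum_{a=0}^{n-m}\big(m-\|h(a+m)-h(a)\|_\infty^p\big)\le\epsilon mn.$$

At most $n/4$ terms exceed $4\epsilon m$. So at least $n/2$ pairs $(a,a+m)$ are tight for one of the $2k$ functions $\pm h_j$. Summing over $m\in[m_l,2m_l)$ and over $l$,

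$$\frac{Ln}2\le\sum_{f=\pm h_j}\ \sum_{l=1}^L\frac{|T_l(f)|}{m_l}\le2kC\sqrt\epsilon\,n.$$

This is the required bound on $k$. ■

### S2.1. Proof of Lemma S2.1

Let $A_l$ and $B_l$ be the sets of left and right endpoints of the pairs in $T_l=T_l(f)$.

**One scale.** Write $m=m_l$, and group the pairs $(a,b)\in T_l$ according to $\lfloor a/m\rfloor$. Take two pairs in one group with $a\le a'$ and $b\le b'$. Then $a'<b$ and $b'-a<3m$. Tightness and the Lipschitz condition give

$$(1-4\epsilon)\big[(b-a)^\alpha+(b'-a')^\alpha\big]\le(b-a')^\alpha+(b'-a)^\alpha.$$

On the other hand,

$$(b-a)^\alpha+(b'-a')^\alpha-(b-a')^\alpha-(b'-a)^\alpha=\alpha(1-\alpha)\int_a^{a'}\!\!\int_b^{b'}(t-s)^{\alpha-2}\,dt\,ds.$$

Together these imply $(a'-a)(b'-b)\le C\epsilon m^2$.

Within the group, rank the left endpoints and the right endpoints in increasing order. If pairs with ranks $(i,j)$ and $(i+t,j+t)$ both belong to the group, then $t^2\le C\epsilon m^2$. So each value of $i-j$ accounts for at most $1+C\sqrt\epsilon\,m=O(\sqrt\epsilon\,m)$ pairs.

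The number of values of $i-j$ is at most the number of left endpoints plus the number of right endpoints of the group. A left endpoint occurs in one group, and a right endpoint in at most two. Hence

$$|T_l|/m_l\le C\sqrt\epsilon\,(|A_l|+|B_l|).\tag{17}$$

**Two scales.** Let $l'<l$, $m=m_l$ and $m'=m_{l'}$. Suppose that $a<a'$ both lie in $A_l\cap A_{l'}$, with $t=a'-a\le m'$. Choose $(a,b)\in T_{l'}$ and $(a',b')\in T_l$. Comparing through $b$ gives

$$f(a')-f(a)\ge(1-4\epsilon)(b-a)^\alpha-(b-a')^\alpha\ge\alpha(2m')^{\alpha-1}t-4\epsilon(2m')^\alpha.$$

Comparing through $b'$ gives

$$f(a')-f(a)\le(b'-a)^\alpha-(1-4\epsilon)(b'-a')^\alpha\le\alpha m^{\alpha-1}t+4\epsilon(2m)^\alpha.$$

Since $m\ge4m'$ and $\alpha<1$, it follows that $t\le C\epsilon m'(m/m')^\alpha\le C\sqrt\epsilon\,m'$. Thus any $m'$ consecutive integers contain $O(\sqrt\epsilon\,m')$ points of $A_l\cap A_{l'}$, and $|A_l\cap A_{l'}|\le C\sqrt\epsilon\,n$. By Bonferroni's inequality,

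$$\sum_l|A_l|\le n+1+CL^2\sqrt\epsilon\,n=O(n).$$

Applying this to $a\mapsto-f(n-a)$ gives the same bound for $\sum_l|B_l|$. Summing Eq. (17) over $l$ proves the lemma. ■

## S3. Proof of Claim 3

We use norming functionals to obtain a matrix of low rank, an idea familiar from lower bounds for embeddings into arbitrary normed spaces [13].

**The space.** Let $m$ be the least power of 2 with $m\ge4(k+1)$. Let $S$ be an $m\times m$ Hadamard matrix, *i.e.*, a matrix with entries $\pm1$ and orthogonal rows. There is $\kappa>0$, depending only on $p$, such that

$$(1+t)^p\ge1+pt+\kappa t^2\qquad\text{for }|t|\le1.\tag{18}$$

Put $N=\max\{4,\,8p(m+1)/\kappa\}$ and $L=(m+1)N$, so that $L=O(k^2)$.

Let $X$ be the shortest-path metric of the graph with vertices $x_i,y_i,z_i$ for $1\le i\le m$, and the following edges for all $i,j$:

$$x_iz_j\ \text{ of length }\ iN+S_{ij},\qquad y_iz_j\ \text{ of length }\ L-iN-S_{ij}.$$

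Let $\mu$ be uniform on the $x_i$, and $\nu$ uniform on the $y_i$.

**The distance.** Every edge has length at least $N-1$. Considering the first and last edges of a path shows that $|x_iy_i|=L$ and $|x_iy_j|\ge L+(i-j)N-2$. For $i\ne j$ we have $N/2\le|(i-j)N-2|\le L$, so Eq. (18) gives

$$|x_iy_j|^p\ge L^p+pL^{p-1}(i-j)N+L^{p-2}\big(\kappa N^2/4-2pL\big)\ge L^p+pL^{p-1}(i-j)N.$$

The final lower bound also holds for $i=j$. Under any coupling, $i-j$ has mean zero. Therefore $W_p(\mu,\nu)=L$.

**The loss.** Let $h:X\to E$ be 1-Lipschitz, and put $e_i=L-\|h(y_i)-h(x_i)\|\ge0$. Choose linear functionals $\ell_i$ of norm at most 1 with $\ell_i(h(y_i)-h(x_i))=L-e_i$. The matrix

$$F_{ij}=\ell_i(h(z_j))-\ell_i(h(x_i))-iN$$

has rank at most $k+1$. The Lipschitz conditions on the edges $x_iz_j$ and $y_iz_j$ give

$$S_{ij}-e_i\le F_{ij}\le S_{ij}.$$

Suppose that $m/2$ rows had $e_i\le1/2$. On these rows, the squared Frobenius distance between $F$ and $S$ would be at most $m^2/8$. But the corresponding submatrix of $S$ has $m/2$ singular values equal to $\sqrt m$. By the Eckart-Young theorem, the squared distance is at least $m(m/2-k-1)\ge m^2/4$, a contradiction.

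So at least half of the $e_i$ exceed $1/2$. Matching $x_i$ with $y_i$ gives

$$W_p^p(h_\#\mu,h_\#\nu)\le\tfrac12L^p+\tfrac12(L-\tfrac12)^p\le L^p\Big(1-\frac1{4L}\Big).$$

Since $L=O(k^2)$, the claim follows. ■

## S4. Proof of Claim 4

The proof rests on concentration of measure [9]: a Lipschitz map with few outputs sees each Gaussian component almost as a point. We arrange four components whose mutual distances cannot be realized by points of a Euclidean space. All norms in this section are Euclidean.

Let $d=2n$ and $\xi\sim\mathcal N(0,I_n/n)$. For $i=0,1,2,3$, put $v_i=(2i-3,\sqrt7)\in\mathbb R^2$, so that $\|v_i\|\le4$. Let $G_i$ be the law of $v_i\otimes\xi\in\mathbb R^{2n}$, and set

$$\mu=\tfrac12(G_0+G_1),\qquad\nu=\tfrac12(G_2+G_3).$$

The numbers $D_{ij}=\min\{\|v_i-v_j\|,\|v_i+v_j\|\}$ are

$$D_{01}=D_{12}=D_{23}=2,\qquad D_{02}=D_{13}=4,\qquad D_{03}=2\sqrt7.$$

**The distance.** We have $\mathbb E(\|\xi\|-1)^2\le\mathbb E(\|\xi\|^2-1)^2=2/n$. So replacing $\xi$ by $\xi/\|\xi\|$ moves each of $\mu,\nu$ by at most $4\sqrt{2/n}$ in $W_2$. For unit vectors $a,b$,

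$$\|v_i\otimes a-v_j\otimes b\|^2\ge\|v_i\|^2+\|v_j\|^2-2|\langle v_i,v_j\rangle|=D_{ij}^2.$$

Since $D_{02}^2+D_{13}^2=D_{03}^2+D_{12}^2=32$, the mean of $D_{ij}^2$ is 16 under every coupling of the component labels. Hence

$$W_2(\mu,\nu)\ge4-12/\sqrt n.\tag{19}$$

**The loss.** Let $h:\mathbb R^d\to\mathbb R^k$ be 1-Lipschitz, and put $m_i=\mathbb E\,h(v_i\otimes\xi)$. The Gaussian Poincaré inequality, applied to each coordinate, gives

$$\mathbb E\|h(v_i\otimes\xi)-m_i\|^2\le16k/n.$$

Coupling $\xi$ with $\pm\xi$ gives $\|m_i-m_j\|\le D_{ij}$. Therefore

$$\begin{aligned}\|m_2-m_0\|^2+\|m_3-m_1\|^2&=\|m_1-m_0\|^2+\|m_3-m_2\|^2+2\langle m_2-m_1,\,m_3-m_0\rangle\\&\le8+8\sqrt7.\end{aligned}$$

Matching $G_0$ with $G_2$ and $G_1$ with $G_3$, we obtain

$$W_2(h_\#\mu,h_\#\nu)\le\sqrt{4+4\sqrt7}+8\sqrt{k/n}<3.82+8\sqrt{k/n}.\tag{20}$$

Since $3.82<0.96\cdot4$, Eqs. (19) and (20) prove the claim whenever $1\le k\le cd$, for a small enough absolute constant $c$. ■
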